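# Exponentially Small Worst-Case Bias for the Missing Mass Requires Negative Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

The *missing mass* is the probability that the next observation belongs to a class absent from an i.i.d. sample of size $n$. Lee and Böhme gave an estimator whose bias decays exponentially at each nondegenerate distribution, but which can report a negative probability. We determine how small the bias can be when this is forbidden. Over all nonnegative estimators, linear or not, the least worst-case bias is
$$(1+o(1))\,\frac{\ln n}{2e^2n^2}.$$
The Chao–Jost estimator has this order and misses the constant by a factor of $2e$. For estimators allowed to fall to $-\delta$, we find the logarithm of the least worst-case bias up to constant factors, for every $\delta$. An exponentially small worst-case bias requires estimates of order $-1/n$, and such estimates suffice for the unconstrained optimum $\Theta(4^{-n})$. On a fixed finite alphabet, any given sequence of nonnegative estimators improves on the Good–Turing bias by at most a polynomial factor at almost every distribution. We prove the corresponding optimal bounds for the mass of the classes seen $k$ times, for every fixed $k$.

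## 1 Introduction

How nearly unbiased can an estimate of the unseen probability be, if the estimate must itself be a probability? Bias is the error that remains when estimates from many independent samples are averaged. Lee and Böhme (2025) showed that an alternating sum of observed counts removes almost all of it. That sum can be negative: if every observed class occurs exactly twice, it estimates the missing mass as $-1/(n-1)$. One could round such values up to zero, or look for a better repair. We show that every repair has a worst-case bias of order at least $\ln n/n^2$, and we construct an asymptotically best one.

### 1.1 Background

Let $p$ be an unknown, finitely supported distribution on a countably infinite alphabet. In $n$ independent draws, let $N_x$ count the occurrences of $x$, and put
$$\Phi_j=\sum_x\mathbf 1(N_x=j)\quad(j\ge1),\qquad M_k=\sum_xp_x\mathbf 1(N_x=k)\quad(k\ge0).$$
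The missing mass is $M_0$, and
$$\mathbb E_pM_k=\binom nk\sum_xp_x^{k+1}(1-p_x)^{n-k}.\tag{1}$$
An *estimator* $T$ is any real function of the sample, and $\operatorname{Bias}_p(T)=\mathbb E_p[T-M_k]$. Randomized estimators add nothing, since they can be replaced by their conditional means.

**Bias of Good–Turing (GT).** The estimator $\hat M_k^G=(k+1)\Phi_{k+1}/n$ of Good (1953) has bias $O(1/n)$ for fixed $k$ (Juang and Lo, 1994). Robbins (1968) obtained an unbiased estimator of $M_0$ from one additional draw. Without that draw, a standard nonnegative correction is the estimator of Chao and Jost (2012),
$$\hat M_0^{CJ}=\frac{\Phi_1}{n}\cdot\frac{(n-1)\Phi_1}{(n-1)\Phi_1+2\Phi_2},$$
which is taken to be zero when $\Phi_1=0$.

**The minimal-bias estimator.** The closest earlier work is that of Lee and Böhme (2025), who introduced
$$\hat M_k^B=\binom nk\sum_{j=k+1}^n(-1)^{j-k-1}\frac{\Phi_j}{\binom nj},\qquad |\operatorname{Bias}_p(\hat M_k^B)|=\binom nk\sum_xp_x^{n+1}.$$
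If $p$ is fixed and has at least three elements in its support, this bias is exponentially small even relative to $\mathbb E_pM_k$. They do not give a lower bound over all estimators.

**Mean squared error (MSE).** Lower bounds for the missing mass have mainly concerned the MSE (Rajaraman et al., 2017; Acharya et al., 2018). Yi and You (2026) proved that its minimax value is asymptotic to $0.608\ldots/n$ and that GT attains this value to first order. These bounds are driven by variance and do not limit the bias.

**Range-preserving estimators.** Hoeffding (1984) studied when the unbiased estimator of a polynomial in multinomial probabilities stays in the range of its target. Lorentz (1963) studied approximation by polynomials with positive Bernstein coefficients. Jacob and Thiery (2015) proved impossibility results for nonnegative unbiased estimation. We know of no earlier determination of the least bias for the missing mass under a range constraint.

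### 1.2 Contribution of the Paper

For $0\le\delta\le\infty$, define the least worst-case bias of estimators that never fall below $-\delta$:
$$\mathcal B_{n,k}(\delta)=\inf_{T\ge-\delta}\ \sup_p\,|\operatorname{Bias}_p(T)|.$$
Throughout, $k$ is fixed and $n$ is large. Positive constants $c,C$ may depend on $k$ and on other fixed parameters, but not on $n$, $p$ or $\delta$. We write
$$r=k+1,\qquad \theta=\max_{t>0}\frac{e^{-t}t^r}{r!}=\frac{e^{-r}r^r}{r!},\qquad \kappa=\frac{r\theta}{2},\qquad \gamma_n=\frac{\ln n}{n^2}.$$

Our first result gives the exact asymptotics for estimators that are nonnegative or nearly so.

**Theorem 1.1.** *For fixed $k\ge0$ and $a\ge0$,*
$$\mathcal B_{n,k}(a\gamma_n)=(1+o(1))\,\kappa e^{-1-a/\kappa}\,\gamma_n .$$
*In particular, $\mathcal B_{n,0}(0)\sim\ln n/(2e^2n^2)$. The value is attained asymptotically by estimators that take values in $[-a\gamma_n,1]$ and differ from $\hat M_k^G$ by $O(1/n)$ on every sample.*

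The root-MSE of these estimators is therefore within $O(1/n)$ of that of GT at every $p$. Our second result covers the whole passage from polynomial to exponential bias.

**Theorem 1.2.** *Fix $k\ge0$. For all large $n$ and all $0<\delta<\infty$,*
$$\ln\frac1{\mathcal B_{n,k}(\delta)}\asymp\min\left\{n,\ \ln n+\frac{n^2\delta}{\ln\big(e+1/(n\delta)\big)}\right\},$$
*with implied constants depending only on $k$. There is also a constant $C_k$ such that, for all large $n$ and $C_k/n\le\delta\le\infty$,*
$$\frac12\binom nk4^{-n}\le\mathcal B_{n,k}(\delta)\le2\binom nk4^{-n}.\tag{2}$$

Thus an estimator with worst-case bias $e^{-cn}$ must sometimes report a value below $-c'/n$. Our third result shows that the obstruction is also present at typical distributions.

**Theorem 1.3.** *Fix $k\ge0$, an alphabet of $S\ge2$ elements, and a sequence of nonnegative estimators $T_n$. For Lebesgue-almost every distribution $p$ on this alphabet,*
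$$|\operatorname{Bias}_p(T_n)|\ge n^{-3}\,\mathbb E_pM_k\qquad\text{for all sufficiently large }n.$$

By (1), $0\le\mathbb E_p\hat M_k^G\le\mathbb E_pM_k/(1-\max_xp_x)$, so the bias of GT is $O(\mathbb E_pM_k)$ at such $p$. Hence $T_n$ gains at most a factor $O(n^3)$ over GT. Every nonnegative modification of $\hat M_k^B$ loses the exponential advantage at almost every $p$.

The main new tool is a prior with one negative atom whose mixture of Poisson laws is still a probability law. It removes every rare element seen $r$ times while keeping many that are seen $r+1$ times. The matching estimator is nonlinear and adds a correction that oscillates with $\Phi_r$.

## 2 Minimal Bias Without a Sign Constraint

We first reweight $\hat M_k^B$ so that its bias is small uniformly in $p$. This step uses classical ideas. The weights are those of Cohen, Rodriguez Villegas and Zagier (2000) for accelerating alternating series, and Wu and Yang (2019) used Chebyshev polynomials in a similar way for the support size.

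Let $\omega_i=2^{1-2n}\binom{2n}{2i}$ for $0\le i\le n$. These numbers sum to one. With $\tau_j=\sum_{i\ge j}\omega_i$, define
$$\hat M_k^C=\binom nk\sum_{j=1}^n(-1)^{j-r}\big(\tau_j-\mathbf 1(j\le k)\big)\frac{\Phi_j}{\binom nj}.$$
We also use the first two terms of $\hat M_k^B$,
$$\hat M_k^{(2)}=\frac{r\,\Phi_r}{n-k}-\frac{r(r+1)\,\Phi_{r+1}}{(n-k)(n-k-1)}.$$

**Lemma 2.1.** *For every $p$, $|\operatorname{Bias}_p(\hat M_k^C)|\le2\binom nk4^{-n}$. On every sample,*
$$|\hat M_k^C-\hat M_k^{(2)}|\le Cn^{-2}.\tag{3}$$
*Consequently, $\hat M_k^C\ge-C/n$ and $\sup_p|\operatorname{Bias}_p(\hat M_k^{(2)})|=O(n^{-2})$.*

*Proof.* For $0\le t<1$ put $u=t/(1-t)$. Then $\sum_{j=1}^i(-1)^{j-1}u^j=t(1-(-u)^i)$. Averaging over $i$ with weights $\omega_i$ and subtracting the case $i=k$ gives
$$\sum_{j=1}^n(-1)^{j-r}\big(\tau_j-\mathbf 1(j\le k)\big)u^j=tu^k-(-1)^kt\sum_i\omega_i(-u)^i.$$
By de Moivre's formula, $(1-t)^n\sum_i\omega_i(-u)^i=2^{1-2n}\cos(2n\arcsin\sqrt t)$. Multiply the display by $\binom nk(1-t)^n$, extend to $t=1$ by continuity, and sum over $t=p_x$. Using (1),
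$$\operatorname{Bias}_p(\hat M_k^C)=(-1)^r\,2\binom nk4^{-n}\sum_xp_x\cos\big(2n\arcsin\sqrt{p_x}\big).$$
This proves the bias bound.

For (3), compare the coefficients of $\Phi_j$ in three ranges.

- If $j\le k+2$, then $1-\tau_j\le n^{C}4^{-n}$.
- If $k+3\le j\le3n/4$, then $\binom nk/\binom nj\le Cn^{-3}$.
- If $j>3n/4$, then $\tau_j\le2e^{-n/4}$ by Hoeffding's inequality.

Each coefficient therefore differs by $O(n^{-3})$, and $\sum_j\Phi_j\le n$. ∎

**Optimality.** Let $p(t)$ give mass $t$ to one element and mass $(1-t)/S$ to each of $S$ others. For any estimator $T$, $\mathbb E_{p(t)}T$ is a polynomial in $t$ of degree at most $n$. By (1), the bias is a polynomial of degree at most $n+1$ whose coefficient of $t^{n+1}$ has modulus at least $\binom nk(1-S^{-n})$. By Chebyshev's theorem, a monic polynomial of degree $n+1$ has sup norm at least $\frac12 4^{-n}$ on $[0,1]$. Letting $S\to\infty$ gives the lower bound in (2), and Lemma 2.1 gives the upper bound. **This proves (2).**

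## 3 Lower Bounds Under a Sign Constraint

Both arguments in this section use the convexity of $t\mapsto t^{j-k}$ on $(0,\infty)$ for every integer $j$. We write
$$[t_1,t_2,t_3]f=\sum_{i=1}^3\frac{f(t_i)}{\prod_{l\ne i}(t_i-t_l)}$$
for the second divided difference. For smooth $f$, it equals $f''(\xi)/2$ at some intermediate point $\xi$.

### 3.1 A Fixed Alphabet

Almost every $p$ has a unique smallest coordinate, which is positive. Suppose it is the first, and write $p=(t,v_2,\dots,v_S)/(1+t)$, where $v$ is a probability vector and $0<t<\min_xv_x$. Fix $v$ and a compact interval $J\subset(0,\min_xv_x)$.

Multiply $\mathbb E_pT_n$ and $\mathbb E_pM_k$ by $(1+t)^nt^{-k}/\binom nk$. The results are, respectively,
$$F_n(t)=\sum_{j=0}^nc_{n,j}\,t^{j-k},\qquad G_n(t)=\frac t{1+t}+\sum_{x\ge2}\frac{v_x^{k+1}(1+t-v_x)^{n-k}}{t^k(1+t)}.$$
Since $T_n\ge0$, all $c_{n,j}$ are nonnegative, so $F_n$ is convex. The sum in $G_n$ and its first two derivatives tend to zero uniformly on $J$. Also $(t/(1+t))''\le-1/4$ there. For large $n$ we thus have $G_n\le1$ and $(F_n-G_n)''\ge1/5$ on $J$.

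The inequality of Theorem 1.3 can therefore fail only on the closed set $E_n=\{t\in J:|F_n-G_n|\le n^{-3}\}$. If $E_n$ has measure greater than $2h$, it contains three points with consecutive gaps at least $h$. At these points,
$$\frac1{10}\le[t_1,t_2,t_3](F_n-G_n)\le\frac{2n^{-3}}{h^2}.$$
So $E_n$ has measure at most $9n^{-3/2}$. By the Borel–Cantelli lemma, almost every $t\in J$ lies in only finitely many $E_n$. Exhaust $(0,\min_xv_x)$ by countably many intervals $J$ and apply Fubini's theorem. **This proves Theorem 1.3.**

### 3.2 A Prior with a Negative Atom

We now apply a second divided difference to many elements at once. Drawing Poisson intensities independently from a prior is a standard device (see, e.g., Wu and Yang, 2019). Our prior is signed, and the bound is governed by its total variation norm.

**Proposition 3.1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, whenever $C_\varepsilon\le d\le n/C_\varepsilon$ and $0\le n^2\delta\le d$,*
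$$\mathcal B_{n,k}(\delta)+2\binom nk4^{-n}\ \ge\ \frac{(1-\varepsilon)d-n^2\delta}{n^2}\exp\left(-\frac{(1+\varepsilon)\,d}{\kappa\ln(n/d)}\right).$$

*Proof.* It suffices to prove the inequality eventually along any sequence of triples $(n,d,\delta)$ with $d\to\infty$, $L:=\ln(n/d)\to\infty$ and $0\le n^2\delta\le d$.

*Step 1: the prior.* Fix $w\in(0,r)$ with $r/(r-w)<1+\varepsilon$. Define a signed measure $\sigma$ on $\{w,r,L\}$ by
$$\int f\,d\sigma=\frac1Z\,[w,r,L]\big(e^tt^{-k}f(t)\big),\qquad Z=[w,r,L]\big(e^tt^{-k}\big)\sim e^LL^{-k-2}.$$
Its total mass is one. Its only negative atom is
$$\sigma(r)=-\frac{e^rr^{-k}}{Z(r-w)(L-r)},$$
so its total variation norm is $\|\sigma\|=1+2|\sigma(r)|$. Both $\sigma(w)$ and $|\sigma(r)|$ are $O(L^{k+1}e^{-L})$.

Mixing Poisson laws with $\sigma$ gives
$$q_j:=\int\frac{e^{-t}t^j}{j!}\,d\sigma(t)=\frac{[w,r,L]\,t^{j-k}}{Z\,j!},\qquad j\ge0.$$
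These numbers sum to one and are nonnegative by convexity. So $q$ is a probability law, with
$$q_r=0,\qquad q_{r+1}=\frac1{Z\,(r+1)!}.$$
Its mean is $\int t\,d\sigma=L+o(1)$. Its variance is at most $\int\big(t+(t-L)^2\big)d\sigma=L+o(1)$.

*Step 2: the counts.* Put $S=\lceil k!\,Zd\rceil\sim k!\,nL^{-k-2}$. Let $N_1,\dots,N_S$ be independent with law $q$. Their sum $R$ has mean $o(n)$ and variance $o(n)$. Let $N_0$ be an independent Poisson variable with mean $\lambda_0=n-\mathbb ER\sim n$. The joint law of these counts is
$$\mathbb Q=\int\bigotimes_{x=0}^S\operatorname{Poi}(\lambda_x)\ d\sigma^{\otimes S}(\lambda_1,\dots,\lambda_S).\tag{4}$$
Since $2\,k!\,e^rr^{-k}=r/\kappa$, we have $2S|\sigma(r)|\sim\frac r{r-w}\cdot\frac d{\kappa L}$. Hence, eventually,
$$\|\sigma\|^S\le\exp\left(\frac{(1+\varepsilon)d}{\kappa L}\right).\tag{5}$$

*Step 3: using the bias.* Let $T\ge-\delta$. After averaging over the orderings of the sample, we may assume that $T$ depends only on the counts. Put
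$$\Delta=T-\hat M_k^C,\qquad\beta=\sup_p|\operatorname{Bias}_p(T)|+2\binom nk4^{-n}.$$
By Lemma 2.1, $|\mathbb E_p\Delta|\le\beta$ for all $p$. Independent Poisson counts are multinomial given their total, and the total equals $n$ with probability at most $e^{-n}n^n/n!\le(2\pi n)^{-1/2}$. So (4) gives
$$I:=\sqrt{2\pi n}\ \mathbb E_{\mathbb Q}\big[\Delta\,\mathbf 1(N_0+R=n)\big]\le\beta\,\|\sigma\|^S.\tag{6}$$
The expectation is a finite sum, so no upper bound on $T$ is needed.

*Step 4: using the sign constraint.* Let $V$ count the $x\in\{1,\dots,S\}$ with $N_x=r+1$. It is binomial, and $r(r+1)\mathbb EV=S/(k!\,Z)\sim d$. Since $d\to\infty$, we have $r(r+1)V/d\to1$ in $L^2$.

Because $q_r=0$, we have $\Phi_r=\mathbf 1(N_0=r)$ almost surely under $\mathbb Q$. On the event $N_0+R=n$, inequality (3) and $T\ge-\delta$ therefore give
$$n^2\Delta\ge r(r+1)V-n^2\delta-C-Cn\,\mathbf 1(N_0=r).$$
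The event $N_0=r$ has probability at most $e^{-n/2}$.

Let $\rho=\sqrt{2\pi n}\ \mathbb Q(N_0=n-R\mid N_1,\dots,N_S)$. Since $\lambda_0\sim n$, this variable is bounded by a constant. Since $(n-R-\lambda_0)/\sqrt n\to0$ in probability, Stirling's formula gives $\rho\to1$ in probability. Thus
$$n^2I\ge\mathbb E_{\mathbb Q}\big[\rho\,\big(r(r+1)V-n^2\delta-C\big)\big]-o(1)=(1-o(1))\,d-n^2\delta,$$
where the error terms do not depend on $T$. Combining this with (5) and (6) finishes the proof. ∎

**Lower bound in Theorem 1.1.** Take $\delta=a\gamma_n$ and $d=(a+\kappa)\ln n$, so that $\ln(n/d)\sim\ln n$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives
$$\liminf_{n\to\infty}\mathcal B_{n,k}(a\gamma_n)/\gamma_n\ge\kappa e^{-1-a/\kappa}.$$
The proof uses only distributions on a known alphabet of $o(n)$ elements.

**Lower bound in Theorem 1.2.** Put $D=n^2\delta$ and
$$\Psi(d)=\frac d{\ln(e+n/d)}.$$
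The minimum in the theorem is $\min\{n,\ln n+\Psi(D)\}$. The function $\Psi$ is increasing, $\Psi(d)\le d$, and $\Psi(cd)\asymp\Psi(d)$ for each fixed $c>0$.

Take $\varepsilon=1/4$ and $d=2\max\{D,\ln n\}$, and let $C'=\max\{C_{1/4},e,3/\kappa\}$. If $d\le n/C'$, then $\ln(n/d)\ge\frac12\ln(e+n/d)$. The right side of Proposition 3.1 is then at least
$$n^{-2}e^{-3\Psi(d)/\kappa}\ge n^{-2}e^{-n}.$$
The term $2\binom nk4^{-n}$ is negligible in comparison, so $\ln(1/\mathcal B_{n,k}(\delta))\le C(\ln n+\Psi(D))$.

If $d>n/C'$, then $\Psi(D)\ge cn$. In both cases, (2) and monotonicity in $\delta$ give $\ln(1/\mathcal B_{n,k}(\delta))\le Cn$. Together,
$$\ln\big(1/\mathcal B_{n,k}(\delta)\big)\le C\min\{n,\ln n+\Psi(D)\}.$$

## 4 Estimators That Match the Lower Bounds

We analyze the multinomial sample by comparing it with independent counts $N_x\sim\operatorname{Poi}(\lambda_x)$, where $\lambda_x=np_x$. Write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for this Poisson model. Put
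$$\theta_x=\frac{e^{-\lambda_x}\lambda_x^r}{r!}\le\theta,\qquad\mu=\sum_x\theta_x=\tilde{\mathbb E}\Phi_r,\qquad\nu=\sum_x\lambda_x\theta_x=(r+1)\tilde{\mathbb E}\Phi_{r+1}.$$

The Poisson total equals $n$ with probability at least $1/(e\sqrt n)$. For every event $E$ determined by the counts, it follows that
$$\mathbb P_p(E)\le e\sqrt n\ \tilde{\mathbb P}(E).\tag{7}$$
Under $\tilde{\mathbb P}$, each $\Phi_i$ is a sum of independent indicators. Markov's inequality for $2^{-\Phi_r}$ and $2^{\Phi_i}$ gives
$$\tilde{\mathbb P}(\Phi_r\le j)\le2^je^{-\mu/2},\qquad\tilde{\mathbb P}(\Phi_i\ge d)\le2^{-d}e^{\tilde{\mathbb E}\Phi_i}.\tag{8}$$
Finally, let $\mu_\Lambda=\sum_{x:\lambda_x>\Lambda}\theta_x$, so that $\mu_0=\mu$. Split the sum defining $\nu$ at $\Lambda\ge0$ and at $\ell\ge r$. Since $\sum_x\lambda_x=n$,
$$\nu\le\Lambda\mu+\ell\mu_\Lambda+n\ell^re^{-\ell}.\tag{9}$$

### 4.1 Clipping

**Lemma 4.1.** *There is $c_0>0$ such that, for all $p$ and all real $d>0$ and $j\ge0$,*
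$$\tilde{\mathbb P}(\Phi_{r+1}\ge d,\ \Phi_r\le j)\le2^je^{-c_0\Psi(d)}.$$

*Proof.* If $\nu\le d$, then $\tilde{\mathbb E}\Phi_{r+1}\le d/2$, and the second bound in (8) suffices. Otherwise take $\ell=C\ln(e+n/d)$, with $C$ so large that $\ell\ge r$ and $n\ell^re^{-\ell}\le d/2$. Then (9) with $\Lambda=0$ gives $\mu\ge d/(2\ell)$, and the first bound in (8) suffices. ∎

Consider $T=\max\{\hat M_k^C,-\delta\}$. By Lemma 2.1, $0\le T-\hat M_k^C\le C/n$. If $D=n^2\delta$ exceeds a large constant, then by (3) the event $T\ne\hat M_k^C$ forces $\Phi_{r+1}\ge cD$ and $\Phi_r\le C$. Lemma 4.1 and (7) give
$$\sup_p|\operatorname{Bias}_p(T)|\le2\binom nk4^{-n}+Cn^{-1/2}e^{-c\Psi(D)}.$$
For bounded $D$, the same bound follows from $T-\hat M_k^C\le C/n$. Hence $\ln(1/\mathcal B_{n,k}(\delta))\ge c\min\{n,\ln n+\Psi(D)\}$. **This completes the proof of Theorem 1.2.**

### 4.2 Estimator with the Optimal Constant

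Define $Y$, a nonnegative multiple of $\Phi_{r+1}$, by
$$\hat M_k^{(2)}=\frac{r\,\Phi_r}{n-k}-\gamma_nY.$$
When $\Phi_r=0$, the constraint $T\ge-a\gamma_n$ forces us to add $\gamma_n(Y-a)_+$. We offset this addition, as far as possible, on samples with small positive $\Phi_r$. On those samples the first term leaves room for corrections of either sign.

Put $y=\tilde{\mathbb E}Y=(1+O(1/n))\,r\nu/\ln n$. Taking $\ell=\ln n+(r+1)\ln\ln n$ in (9) gives, uniformly in $p$,
$$y\le(1+o(1))\,r\mu_\Lambda+\frac{2r\Lambda\mu}{\ln n}+o(1).\tag{10}$$
With $\Lambda=0$, this shows that $y\le2r(1+\mu)$ for large $n$.

**Lemma 4.2.** *Fix a 1-Lipschitz function $\phi$ on $[0,\infty)$ with $\phi(0)=0$, and a finitely supported function $g$ on the nonnegative integers. Uniformly in $p$,*
$$\mathbb E_p[\phi(Y)g(\Phi_r)]=\phi(y)\,\tilde{\mathbb E}g(\Phi_r)+o(1).$$

The proof is in Appendix A.

We want $g(0)=1$ with $\tilde{\mathbb E}g(\Phi_r)$ small. The choice $g(j)=(1-s)^j$ has expectation $\prod_x(1-s\theta_x)$. The factors are guaranteed to lie in $[-1,1]$ exactly when $0\le s\le2/\theta$. This restriction comes from elements with $\lambda_x=r$, which is where the prior of Section 3.2 has its negative atom.

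This choice of $g$ is unbounded for $s>2$. We truncate it by an Euler transformation, as Efron and Thisted (1976) did for the Good–Toulmin series.

**Lemma 4.3.** *For $0<s<2/\theta$ and $\eta>0$, there is a finitely supported $g$ with $g(0)=1$ such that, for all $n$ and $p$,*
$$\Big|\tilde{\mathbb E}g(\Phi_r)-\prod_x(1-s\theta_x)\Big|\le\eta.$$

*Proof.* Let $b=1-\theta$ and $\psi(z)=(1+b)z/(1+bz)$. For $|z|\le1$, the number
$$1-\theta+\theta\psi(z)=\frac{b+z}{1+bz}$$
has modulus at most one. Each $1-\theta_x+\theta_x\psi(z)$ is a convex combination of this number and $1$. Therefore
$$H(z):=\tilde{\mathbb E}\,\psi(z)^{\Phi_r}=\prod_x\big(1-\theta_x+\theta_x\psi(z)\big)$$
is analytic and bounded by one on the unit disc. Its Taylor coefficients have modulus at most one.

The map $\psi$ takes $(-1,1)$ onto $(1-2/\theta,1)$, so $\psi(z_0)=1-s$ for some $z_0\in(-1,1)$. Let $g(j)$ be the degree-$K$ Taylor polynomial of $\psi^j$ at zero, evaluated at $z_0$. Then $g(0)=1$, and $g(j)=0$ for $j>K$ because $\psi(0)=0$.

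By linearity, $\tilde{\mathbb E}g(\Phi_r)$ is the degree-$K$ Taylor polynomial of $H$, evaluated at $z_0$. It differs from $H(z_0)=\prod_x(1-s\theta_x)$ by at most $|z_0|^{K+1}/(1-|z_0|)$. Choose $K$ so that this is at most $\eta$. ∎

**The estimator.** Fix $0<s<2/\theta$ and $A\ge1$, and take $g$ and $K$ from Lemma 4.3 with $\eta=A^{-2}$. Let
$$\phi_1(t)=\min\{(t-a)_+,A\},\qquad\phi_2(t)=(t-a-A)_+.$$
Define
$$T_0=\hat M_k^{(2)}+\gamma_n\phi_1(Y)g(\Phi_r),\qquad\hat M_k^\star=\min\big\{1,\max\{-a\gamma_n,T_0\}\big\}.$$

**Effect of the truncation.** We claim that, outside an event whose probability is exponentially small uniformly in $p$,
$$\hat M_k^\star=T_0+\gamma_n\phi_2(Y)\mathbf 1(\Phi_r=0).\tag{11}$$
If $\Phi_r=0$, then $T_0=\gamma_n(\phi_1(Y)-Y)\le0$ and (11) is an identity. If $\Phi_r\ge1$, it can fail only in two ways.

- *$T_0<0$.* This forces $\Phi_{r+1}\ge cn$ and $\Phi_r\le C$. By Lemma 4.1 and (7), it is exponentially unlikely.
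- *$T_0>1$.* For $k=0$ this is impossible: $T_0\le\Phi_1/n$ when $\Phi_1>K$, and $T_0=O(1/n)$ otherwise. For $k\ge1$ it forces $r\Phi_r\ge0.9n$, whereas $r\mu=\sum_x\lambda_x\cdot e^{-\lambda_x}\lambda_x^k/k!\le n/e$. By (7) and (8), it is exponentially unlikely.

**Bias.** Both sides of (11) are bounded, and the bias of $\hat M_k^{(2)}$ is $O(n^{-2})=o(\gamma_n)$. Lemma 4.2 therefore gives, uniformly in $p$,
$$\frac{\operatorname{Bias}_p(\hat M_k^\star)}{\gamma_n}=\phi_1(y)\,\tilde{\mathbb E}g(\Phi_r)+\phi_2(y)\,\tilde{\mathbb P}(\Phi_r=0)+o(1).$$
The second term lies between $0$ and $y^2e^{-\mu}/A$. Since $y\le2r(1+\mu)$ and $(1+\mu)^2e^{-\mu}\le4/e$, it is at most $6r^2/A$.

If $\mu\ge\sqrt{\ln n}$, the first term is $o(1)$ by (8). Otherwise, choose a constant $\Lambda$ such that $s\theta_x\le1$ whenever $\lambda_x>\Lambda$. All factors $1-s\theta_x$ lie in $[-1,1]$, so
$$\Big|\prod_x(1-s\theta_x)\Big|\le e^{-s\mu_\Lambda}.$$
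In this case (10) reads $y\le(1+o(1))r\mu_\Lambda+o(1)$. By Lemma 4.3, the first term has modulus at most
$$(y-a)_+e^{-s\mu_\Lambda}+A\eta\le\max_{m\ge0}\,(rm-a)_+e^{-sm}+\frac1A+o(1).$$
The maximum equals $(r/s)e^{-1-as/r}$. We conclude that
$$\limsup_{n\to\infty}\ \sup_p\frac{|\operatorname{Bias}_p(\hat M_k^\star)|}{\gamma_n}\le\frac rs\,e^{-1-as/r}+\frac{6r^2+1}{A}.$$

As $s\uparrow2/\theta$ and $A\to\infty$, the right side tends to $\kappa e^{-1-a/\kappa}$. Let $s$ and $A$ approach these limits slowly enough with $n$, keeping $A\max_j|g(j)|\le\ln n$. This gives one sequence of estimators attaining the constant. Since $\hat M_k^G\in[0,1]$, it satisfies
$$|\hat M_k^\star-\hat M_k^G|\le|T_0-\hat M_k^G|=O(1/n)$$
on every sample. **This completes the proof of Theorem 1.1.**

## 5 Comparison with Existing Estimators

The same tools give the worst-case bias of two simple nonnegative estimators of the missing mass.

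**Corollary 5.1.** *Both $\hat M_0^{CJ}$ and $\max\{\hat M_0^C,0\}$ have worst-case bias $(1+o(1))\ln n/(en^2)$. It is attained asymptotically at the uniform distribution on $\lfloor n/\ln n\rfloor$ elements.*

The proof is in Appendix B. The following table collects the results for $k=0$.

| Estimator | Nonnegative | Worst-case absolute bias |
|---|---|---|
| Lee–Böhme $\hat M_0^B$ | no | $1$ |
| Reweighted $\hat M_0^C$ | no | $2\cdot4^{-n}$, optimal within a factor of $4$ |
| Good–Turing $\hat M_0^G$ | yes | $\sim1/(en)$ |
| Chao–Jost, or $\hat M_0^C$ clipped at zero | yes | $\sim\ln n/(en^2)$ |
| $\hat M_0^\star$ with $a=0$ | yes | $\sim\ln n/(2e^2n^2)$, optimal among nonnegative estimators |

The first two values are attained at a point mass. The bias of GT is $\sum_xp_x^2(1-p_x)^{n-1}$, which is largest at the uniform distribution on $n$ elements. The table compares worst cases only. At a fixed $p$ with $\max_xp_x<1/4$, the bias of $\hat M_0^B$ is $o(4^{-n})$.

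## 6 Discussion

**Searching for estimators.** Lee and Böhme (2025) also select an estimator from a large family using the sample itself. Any such procedure is an estimator in our sense. If its output is made nonnegative, the lower bounds of Theorems 1.1 and 1.3 apply, whatever the search space and the fitness function.

**Limitations.** The error terms in Theorem 1.1 decay slowly, and we do not claim that $\hat M_0^\star$ outperforms the Chao–Jost estimator at practical sample sizes. We have not determined the constant within the factor of four in (2), nor the constant in the exponent of Theorem 1.2 across intermediate values of $\delta$. The three theorems keep $k$ fixed as $n$ grows.

## Appendix A: Comparing the Two Sampling Models

We prove Lemma 4.2. Suppose that $g(j)=0$ for $j>K$.

*Step 1: truncation.* Put $F=\phi(Y)g(\Phi_r)\mathbf 1(\Phi_{r+1}<\ln^3n)$, so that $|F|\le C\ln^2n$. By Lemma 4.1 and (7), the event $\{\Phi_{r+1}\ge\ln^3n,\ \Phi_r\le K\}$ has probability at most $C\sqrt n\,e^{-c\ln^2n}$ in both models. The second moment of $Y$ is $O(n^2)$ in both. By Cauchy–Schwarz, replacing $\phi(Y)g(\Phi_r)$ with $F$ changes either expectation by $o(1)$.

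*Step 2: coupling.* We show that $\mathbb E_pF=\tilde{\mathbb E}F+o(1)$. If $\mu\ge4\ln n$, both expectations are $o(1)$ by (7) and (8). Suppose that $\mu<4\ln n$.

Realize the two samples as prefixes, of lengths $n$ and $N$, of one i.i.d. sequence, where $N\sim\operatorname{Poi}(n)$ is independent of the sequence. By Chebyshev's inequality, $|N-n|\le n^{2/3}$ with probability at least $1-n^{-1/3}$.

Let $|m-n|\le n^{2/3}$. Draw $m+1$ changes $(\Phi_r,\Phi_{r+1})$ only if the drawn element has already appeared $j\in\{r-1,r,r+1\}$ times. For each such $j$, this has probability
$$\sum_xp_x\binom mjp_x^j(1-p_x)^{m-j}\le C\sum_xp_x\lambda_x^je^{-\lambda_x(m-j)/n}.$$
A term with $\lambda_x\le4\ln n$ is at most $C\lambda_x^{j+1}e^{-\lambda_x}/n\le C\theta_x\ln^2n/n$, because $0\le j+1-r\le2$. A term with $\lambda_x>4\ln n$ is at most $Cp_xe^{-\lambda_x/4}\le Cp_x/n$. The sum is thus $O(\ln^3n/n)$.

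A union bound over $m$ shows that $(\Phi_r,\Phi_{r+1})$ differs between the two samples with probability $O(n^{-1/3}\ln^3n)$. Since $|F|\le C\ln^2n$, the two expectations differ by $o(1)$.

*Step 3: replacing $Y$ by its mean.* In the Poisson model, $\Phi_{r+1}$ has variance at most its mean, so $Y$ has variance at most $Cy/\ln n$. By (8), $\tilde{\mathbb E}[g(\Phi_r)^2]\le Ce^{-\mu/2}$. Cauchy–Schwarz and $y\le2r(1+\mu)$ give
$$\Big|\tilde{\mathbb E}\big[(\phi(Y)-\phi(y))\,g(\Phi_r)\big]\Big|^2\le\frac{C(1+\mu)e^{-\mu/2}}{\ln n}=O\Big(\frac1{\ln n}\Big).$$
All bounds are uniform in $p$. ∎

## Appendix B: Bias of the Chao–Jost and Clipped Estimators

We prove Corollary 5.1. Put $U=\Phi_1/n$ and $W=\Phi_2/\binom n2=\gamma_nY$, so that $\hat M_0^{(2)}=U-W$. When $\Phi_1\ge1$,
$$\hat M_0^{CJ}=\frac{U^2}{U+W}=U-W+\frac{W^2}{U+W}.$$
Let $T_1=U-W+W\mathbf 1(\Phi_1=0)$. Let $T_2=W^2/U$ when $\Phi_1\ge1$, and $T_2=0$ otherwise. Then
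$$T_1\le(U-W)_+\le\hat M_0^{CJ}\le T_1+T_2.$$

Apply Lemma 4.1 and (7) with $j=c_0\Psi(d)$, and sum over the integers $d\in[\ln^3n,n]$. Outside an event of probability at most $Cn^{3/2}e^{-c\ln^2n}$, either $\Phi_2<\ln^3n$ or $\Phi_1>c_0\Psi(\Phi_2)$. In both cases, $\Phi_1\ge1$ implies $\Phi_2^2/\Phi_1\le Cn$, and hence $T_2\le Cn^{-2}$. Since $T_2\le C/n$ on every sample, $\mathbb E_pT_2=O(n^{-2})$.

By (3), $\max\{\hat M_0^C,0\}=(U-W)_++O(n^{-2})$. Both estimators in the corollary therefore have bias $\operatorname{Bias}_p(T_1)+O(n^{-2})$. By Lemmas 2.1 and 4.2, this equals
$$\gamma_n\big(y\,\tilde{\mathbb P}(\Phi_1=0)+o(1)\big)$$
uniformly in $p$. By (10) with $\Lambda=0$,
$$0\le y\,\tilde{\mathbb P}(\Phi_1=0)\le\mu e^{-\mu}+o(1)\le e^{-1}+o(1).$$

For the uniform distribution on $\lfloor n/\ln n\rfloor$ elements, the common intensity is $\lambda=\ln n+o(1)$. Hence $\mu=ne^{-\lambda}\to1$, $y\to1$ and $\max_x\theta_x\to0$. It follows that $\tilde{\mathbb P}(\Phi_1=0)\to e^{-1}$, so the upper bound is attained. ∎
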